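# Tight Complexity Bounds for Identifying Flagged and Guarded Linear Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flagged linear systems add up $k$ linear terms whose signs are latent. In guarded linear systems, these signs are set by linear guards. Berger, Narasimhamurthy and Sankaranarayanan identify both kinds of system from $N$ data points, up to an additive error gap, in time linear in $N$ and exponential in the dimension. They ask whether the exponential dependence is necessary. We give faster algorithms and answer this question. Let $n$ and $m$ be the input and output dimensions, let $R$ be the ratio of the norm bound to the gap, and let $s=\lceil kR\rceil^2$. We solve flagged regression deterministically in time $\binom{n+s}{n}^{O(km)}N$. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to an absolute constant, jointly in $k,m,n,R$, whenever $k\ge3$ and $m/k$, $n/k$, $R$ exceed a constant. For guarded regression, the exponential dependence on the dimension is avoidable. With $k$, $R$ and the guard margin fixed, a randomized algorithm runs in time polynomial in both dimensions and linear in $N$.

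## 1 INTRODUCTION

Piecewise affine and switched models describe mechanical contact, switching circuits and other hybrid phenomena. Fitting them to data is hard because the mode behind each observation is unknown. Berger, Narasimhamurthy and Sankaranarayanan [3] study models of the form
$$y(t)\approx\Big(A_0+\sum_{i=1}^k q_i(t)A_i\Big)x(t),\qquad q_i(t)\in\{-1,1\}.$$
In a *flagged* system the signs $q_i(t)$ are arbitrary. In a *guarded* system they are the signs of $k$ unknown linear functions of $x(t)$.

Both identification problems are NP-hard, so [3] relaxes them. The matrices have norm at most $\gamma$, the fitting error may exceed its target by $\epsilon_{\rm gap}$, and the guards are assumed to have margin $\delta$. The main result of [3] solves the relaxed problems in time linear in the number $N$ of data points. That paper leaves open whether its exponential dependence on the dimension and the number of flags can be avoided.

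We determine the optimal exponent for relaxed flagged regression, and we remove the exponential dependence on the dimension for relaxed guarded regression. Write
$$R=\gamma/\epsilon_{\rm gap},\qquad s=\lceil kR\rceil^2,\qquad B(r)=\binom{n+r}{n}.$$
The table lists the exponents of the running times up to constant factors, for $kR\ge2$ and $\delta\le1/2$. It includes the elementary method of trying every point of a net of matrices, or of guards.

| Method | Flagged | Guarded |
|---|---|---|
| [3], ellipsoid centers | $k^3m^2n^2\log(kR)$ | $k^3mn^2\log(kR)+k^2n^2\log\frac1\delta$ |
| [3], centers of gravity | $k^2mn\log(kR)$ | not stated |
| Enumeration of a net | $kmn\log(kR)$ | $kn\log\frac1\delta$ |
| This paper | $km\log B(s)$ | $k\log B(r)$ |

In the last entry, $r=\Theta\big(\delta^{-2}\log(2+k\min\{n,R\})\big)$. It is also noted in [3] that $m^2$ can be lowered to $m$ in the first entry. Since $B(s)\le(s+1)^n$, our flagged exponent is never of larger order than the others.

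*Example 1.1 (Square Systems).* Let $m=n$, and fix $k$, $R$ and $\delta$. For flagged regression, the best earlier entry gives time $2^{O(n^2)}N$. Ours gives $2^{O(n\log n)}N$, which is optimal once $k\ge3$ and $R$ is a large enough constant. For guarded regression, the earlier entries are exponential in $n$ and ours is polynomial.

Like the algorithm of [3], ours is a tree search guided by counterexamples. It measures progress by relative entropy instead of volume, and it starts from many roots instead of one. The contributions are as follows.

- A deterministic algorithm for flagged regression with running time $B(s)^{O(km)}N$. It solves no convex programs (Theorem 3.4).
- A matching conditional lower bound, whose constant does not depend on $k,m,n,R$ (Theorem 2.3).
- A randomized algorithm for guarded regression that is polynomial in $m$ and $n$ for fixed $k,R,\delta$. A deterministic variant is quasi-polynomial and needs neither a gap nor a norm bound (Theorem 3.6). Its quasi-polynomial growth is necessary (Theorem 2.4).

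The results are theoretical: the constants are large and we report no experiments. The flagged lower bound does not cover $k\le2$, or $k$ comparable to or larger than $\min\{m,n\}$. The hard instances use a large noise tolerance.

### 1.1 Related Work

The counterexample tree comes from [3] and from its predecessor for switched systems [4]. Exact algorithms for piecewise affine regression take time polynomial in $N$, with a degree that grows with the dimension [13]. Coresets for covering bounded integer points by slabs give approximation algorithms that are linear in $N$ in fixed dimension [8].

The multiplicative update and its entropy analysis go back to Winnow [15] and exponentiated gradient [12]; see also [2]. The closest algorithmic precedent is that of Diakonikolas, Kane and Manurangsi [7]. They guess which examples to feed to an online learner, and thereby learn one halfspace with margin, under agnostic noise, in time $n^{O(1/\delta^2)}$. They also prove a matching bound under Gap-ETH. Goel et al. [9] prove lower bounds in terms of the accuracy for training shallow ReLU networks.

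Running Winnow from a single root would give the flagged exponent $kms\log n$. Even the better of this and net enumeration is too large by a factor $\log n$ when $s\approx n$. We close that gap by pairing a coarse cover with a shallow search, an idea used for satisfiability by Dantsin et al. [6]. Branching on a small infeasible subsystem, which we do for guards, follows the principle behind Clarkson's algorithm [5].

Lemma A.2 is a known type of statement about random sign matrices [16], and we include a short proof. Appendix B uses the standard division of a formula into square-root many blocks, as in [1].

## 2 PROBLEM STATEMENT

*Notation.* Let $[n]=\{1,\dots,n\}$. For vectors, $\|\cdot\|$ is the $\mathcal L_\infty$ norm. For matrices it is the induced norm, that is, the largest $\mathcal L_1$ norm of a row. Logarithms are natural, and ${\rm sign}(0)=1$. We use
$$n+r\le B(r)\le\min\{(n+1)^r,(r+1)^n\}\qquad(r\ge1).$$

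The data are pairs $(x(t),y(t))\in\mathbb R^n\times\mathbb R^m$ for $t\in[N]$. We are also given $k\ge1$, a norm bound $\gamma>0$, an absolute tolerance $\tau\ge0$, and relative tolerances $0\le\epsilon_1<\epsilon_2$. Put $\epsilon_{\rm gap}=\epsilon_2-\epsilon_1$. A point with $x(t)=0$ is fitted by all models or by none, so we assume there is no such point.

### 2.1 Flagged Regression Problem

A *model* is a tuple $A_0,\dots,A_k\in\mathbb R^{m\times n}$. It is *admissible* if $\|A_i\|\le\gamma$ for all $i$. For $q\in\{-1,1\}^k$, set $q_0=1$ and $F(x,q)=\sum_{i=0}^kq_iA_ix$. The model *$\epsilon$-fits* the data if every $t$ has flags $q(t)$ with
$$\|y(t)-F(x(t),q(t))\|\le\epsilon\|x(t)\|+\tau. \tag{1}$$

*Definition 2.1 (Relaxed Flagged Regression).* Return an admissible model that $\epsilon_2$-fits the data, or return INFEASIBLE. The second answer is allowed only if no admissible model $\epsilon_1$-fits the data.

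The guarantee in [3, Theorem 3.10] is slightly weaker, since it excludes only models of norm at most $\gamma-\epsilon_{\rm gap}/(k+1)$. Our flagged lower bound holds for that version too.

### 2.2 Guarded Regression Problem

A *guarded model* also contains nonzero vectors $c_1,\dots,c_k\in\mathbb R^n$, and it must use the flags $q_i(t)={\rm sign}(c_i^\top x(t))$ in (1). It has *margin* $\delta\in(0,1]$ if $|c_i^\top x(t)|\ge\delta\|c_i\|_1\|x(t)\|$ for all $i,t$.

*Definition 2.2 (Relaxed Guarded Regression).* Return an admissible guarded model that $\epsilon_2$-fits the data, or return INFEASIBLE. The second answer is allowed only if no admissible guarded model with margin $\delta$ $\epsilon_1$-fits the data.

As in [3], the returned guards need not have a margin.

### 2.3 Complexity Bounds

We use the randomized Exponential Time Hypothesis (ETH) in the following form. There is $\kappa_0>0$ such that no bounded-error algorithm decides the satisfiability of 3-CNF formulas with $v$ clauses in time $O(e^{\kappa_0v})$. By the sparsification lemma, this is equivalent to the usual form that counts variables [11]. Put
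$$E=km\log B(s).$$

**Theorem 2.3.** *Assume randomized ETH. There is an absolute constant $\kappa>0$ such that every $d\ge1$ has a constant $C_d$ with the following property. Let $\mathcal F$ be a set of integer tuples $(k,m,n,R)$ satisfying*
$$k\ge3,\qquad m,n\ge C_dk,\qquad R\ge C_d.$$
*Suppose that, for every large integer $v$, a member of $\mathcal F$ with $v\le E\le2v$ can be computed in time polynomial in $v$. Then no bounded-error algorithm solves relaxed flagged regression for all parameters in $\mathcal F$ in time $O(e^{\kappa E}(nN)^d)$.*

The proof is in Appendix A. The set $\mathcal F$ lets us choose which parameters grow. Together with Theorem 3.4, it gives the following optimal exponents within the stated range.

- If only $m=n$ grows, the exponent is $\Theta(n\log n)$.
- If only $R$ grows, it is $\Theta(kmn\log R)$.
- If only $n$ grows, the time is polynomial in $n$, of degree $\Theta(k^3mR^2)$.
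- If $k$ grows with $m=n=C_dk$ and $R$ fixed, the exponent is $\Theta(k^3\log k)$.

Thus flagged regression does need time exponential in the number of flags and in the state dimension. For fixed $k$ and $R$, the cause is the number of outputs.

**Theorem 2.4.** *Assume randomized ETH. No bounded-error algorithm solves relaxed guarded regression with $k=1$ and $\delta=1/9$ in time $(mnN)^{o(\log\min\{n,R\})}$.*

The proof is in Appendix B.

## 3 ALGORITHM

We treat flagged regression first and guards in Sec. 3.5. The search has three ingredients.

1. Every node stores a candidate model, with each row encoded by a probability vector.
2. The roots form a coarse cover of all models in relative entropy.
3. A counterexample creates one child for each choice of its flags. The child with the right flags is closer to a solution.

### 3.1 Tree Structure

Let $\Delta$ be the set of probability vectors $p=(p^+,p^-)\in\mathbb R^n\times\mathbb R^n$. The vectors $p^+-p^-$ with $p\in\Delta$ are exactly those of $\mathcal L_1$ norm at most one. To represent such a vector, take its positive and negative parts and divide the unused mass equally between $p_1^+$ and $p_1^-$.

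A *node* is a family $p_{ij}\in\Delta$ with positive entries, indexed by $0\le i\le k$ and $j\in[m]$. Its *candidate* is the admissible model in which row $j$ of $A_i$ is $\gamma(p_{ij}^+-p_{ij}^-)$. With $\xi_t=(x(t),-x(t))/\|x(t)\|\in[-1,1]^{2n}$, we have
$$F_j(x(t),q)=\gamma\|x(t)\|\sum_{i=0}^k\langle p_{ij},q_i\xi_t\rangle. \tag{2}$$

Write ${\rm KL}(p^*,p)=\sum_lp_l^*\log(p_l^*/p_l)\ge0$. For $0<\eta\le1/2$ and $w\in[-1,1]^{2n}$, define the update
$$U_\eta(p,w)_l=\frac{p_l(1+\eta w_l)}{1+\eta\langle p,w\rangle}.$$

**Lemma 3.1.** *For every $p^*\in\Delta$,*
$${\rm KL}(p^*,p)-{\rm KL}(p^*,U_\eta(p,w))\ge\eta\langle p^*-p,w\rangle-\eta^2.$$

*Proof.* The left side is $\sum_lp^*_l\log(1+\eta w_l)-\log(1+\eta\langle p,w\rangle)$. Apply $z-z^2\le\log(1+z)\le z$, valid for $|z|\le1/2$. ∎

### 3.2 Choosing the Roots

For an integer $r\ge1$, let
$$\mathcal P_r=\{b/\|b\|_1:\ b\in\mathbb Z_{\ge1}^{2n},\ \|b\|_1\le r+2n\}.$$

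**Lemma 3.2.** *We have $|\mathcal P_r|\le B(r)^2$. For every $p^*\in\Delta$, some $p\in\mathcal P_r$ satisfies ${\rm KL}(p^*,p)\le\frac2r\log B(r)$.*

*Proof.* There are $\binom{r+2n}{r}$ choices of $b$, and
$$\Big(1+\frac{2n}r\Big)^r\le\binom{r+2n}{r}=\prod_{i=1}^r\Big(1+\frac{2n}i\Big)\le\prod_{i=1}^r\Big(1+\frac ni\Big)^2=B(r)^2.$$
Given $p^*$, take $b_l=\lfloor rp_l^*\rfloor+1$. Then $\|b\|_1\le r+2n$, so $p=b/\|b\|_1$ satisfies $p^*_l/p_l\le1+2n/r$ for all $l$. Hence ${\rm KL}(p^*,p)\le\log(1+2n/r)\le\frac2r\log B(r)$. ∎

Increasing $r$ creates more roots and makes the trees shallower. The choice $r=s$ balances the two costs.

### 3.3 Expanding a Node with a Counterexample

An index $t$ is a *counterexample* if the candidate violates (1), with $\epsilon=\epsilon_2$, for every choice of flags. In that case, each $q$ has a row $j$ and a sign $\sigma$ with
$$\sigma\big(y_j(t)-F_j(x(t),q)\big)>\epsilon_2\|x(t)\|+\tau. \tag{3}$$
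Fix one such pair $(j,\sigma)$ for each $q$. The *child for $q$* replaces $p_{ij}$ by $U_\eta(p_{ij},\sigma q_i\xi_t)$ for $i=0,\dots,k$, and leaves the other rows unchanged. We use
$$\eta=\frac1{4\sqrt s},\qquad H=\lceil32\,m\log B(s)\rceil.$$

**Algorithm 1: Flagged Regression**

```
for each root (p_ij) with all p_ij in P_s do
    Search(root, 0)
return INFEASIBLE

Search(node, depth):
    if the candidate has no counterexample then
        halt and return the candidate
    if depth < H then
        pick a counterexample t
        for each q in {-1,1}^k do
            Search(child for q, depth + 1)
```

### 3.4 Analysis of the Algorithm

#### 3.4.1 Soundness

**Proposition 3.3.** *Algorithm 1 solves relaxed flagged regression.*

*Proof.* A returned candidate is admissible and $\epsilon_2$-fits the data. Suppose that an admissible model $F^*$ $\epsilon_1$-fits the data with flags $q^*(t)$. We show that some candidate is returned.

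Represent the rows of $F^*$ by $p^*_{ij}\in\Delta$, and give each node the potential $\Phi=\sum_{i,j}{\rm KL}(p^*_{ij},p_{ij})\ge0$. By Lemma 3.2, some root has
$$\Phi\le\frac{2(k+1)m\log B(s)}{s}. \tag{4}$$
From this root, follow at each counterexample $t$ the child for $q=q^*(t)$. With $j,\sigma$ as in (3), the fit of $F^*$ gives
$$\sigma\big(F_j^*(x(t),q)-F_j(x(t),q)\big)>\epsilon_{\rm gap}\|x(t)\|.$$
By (2),
$$\sum_{i=0}^k\langle p^*_{ij}-p_{ij},\sigma q_i\xi_t\rangle>\frac1R\ge\frac{k}{\sqrt s}\ge\frac{k+1}{2\sqrt s}.$$
Summing Lemma 3.1 over $i$, the potential drops by more than
$$(k+1)\Big(\frac{\eta}{2\sqrt s}-\eta^2\Big)=\frac{k+1}{16s}.$$
By (4), $H$ such steps would make $\Phi$ negative. So the path reaches a candidate without a counterexample before depth $H$. ∎

#### 3.4.2 Termination and Complexity

**Theorem 3.4.** *Relaxed flagged regression can be solved deterministically in*
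$$\binom{n+s}{n}^{O(km)}N=e^{O(E)}N$$
*arithmetic operations, where $s=\lceil k\gamma/\epsilon_{\rm gap}\rceil^2$.*

*Proof.* There are at most $B(s)^{2(k+1)m}$ roots, and each tree has at most $2^{kH+1}=B(s)^{O(km)}$ nodes. Searching a node for a counterexample and forming its children takes $O(2^kkmnN)$ operations. Since $B(s)\ge n+1$, the factor $2^kkmn$ is absorbed in $B(s)^{O(km)}$. ∎

*Remark 1.* Depth-first search stores $O(Hkmn)$ numbers besides the data. The updates are rational and the normalizations cancel along a path. For rational inputs with numbers of at most $L$ bits, all numbers therefore have bit length polynomial in $k,n,H,L$.

### 3.5 Algorithm for Guarded Regression

Once the guards are fixed, finding the matrices is a linear program. We therefore search over guards only, and use infeasibility of that program to locate a wrong flag. In this section the input is rational, with numbers of at most $L$ bits.

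A node now consists of $p_1,\dots,p_k\in\Delta$. Its guards are $c_i=p_i^+-p_i^-$, with $c_i$ replaced by the first unit vector if this difference is zero. In either case, the resulting flags satisfy
$$q_i(t)\langle p_i,\xi_t\rangle\ge0. \tag{5}$$

*Checking a node.* For a row $j$, let $Q_t\subseteq\mathbb R^{(k+1)n}$ consist of all $a=(a_0,\dots,a_k)$ such that $\|a_i\|_1\le\gamma$ for all $i$ and
$$\Big|y_j(t)-\sum_{i=0}^kq_i(t)a_i^\top x(t)\Big|\le\epsilon_2\|x(t)\|+\tau.$$
The ellipsoid method decides emptiness of a rational polyhedron with a number of separation calls polynomial in the dimension and in the bit length of one inequality [10, Ch. 6]. One scan of the data answers a call. So in time ${\rm poly}(k,n,L)N$ we either find a point of $\bigcap_tQ_t$, or obtain polynomially many indices whose sets have empty intersection.

In the second case, delete indices for as long as the intersection remains empty. By Helly's theorem, the remaining set $S$ has at most $(k+1)n+1$ elements. We call it a *certificate*. If no row has a certificate, the node yields an admissible guarded model that $\epsilon_2$-fits the data.

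Fix a *target*: an admissible guarded model with margin $\delta$ that $\epsilon_1$-fits the data, with flags $q^*(t)$. Call a pair $(i,t)$ *wrong* if $q_i(t)\ne q_i^*(t)$.

**Lemma 3.5.** *Let $S$ be a certificate.*

*(a) Some pair in $[k]\times S$ is wrong. This also holds if $\epsilon_1=\epsilon_2$ or $\gamma=\infty$.*

*(b) If $\epsilon_1<\epsilon_2$ and $\gamma<\infty$, one can compute in time ${\rm poly}(k,n,L)$, without knowing the target, a distribution on $[k]\times S$ under which a pair is wrong with probability more than $1/(2kR)$.*

*Proof.* Let $a^*$ consist of the $j$th rows of the target's matrices. If no pair in $[k]\times S$ were wrong, then $a^*$ would lie in $\bigcap_{t\in S}Q_t$. This proves (a).

For (b), define for $t\in S$ and $\sigma=\pm1$ the affine function
$$g_{t,\sigma}(a)=\frac{\sigma\big(y_j(t)-\sum_{i}q_i(t)a_i^\top x(t)\big)-\tau}{\|x(t)\|}-\epsilon_2.$$
On the compact polytope $\{a:\|a_i\|_1\le\gamma\text{ for all }i\}$, the maximum of these functions is positive. By the minimax theorem, some distribution $\lambda$ on the pairs $(t,\sigma)$ has $\mathbb E_\lambda\, g_{t,\sigma}(a)>0$ on the whole polytope. Linear programming finds such a $\lambda$.

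Each wrong flag changes the output of $a^*$ by at most $2\gamma\|x(t)\|$. Therefore
$$g_{t,\sigma}(a^*)\le-\epsilon_{\rm gap}+2\gamma\,\big|\{i:(i,t)\text{ is wrong}\}\big|.$$
So the expected number of wrong flags at $t$ exceeds $1/(2R)$. Draw $t$ from $\lambda$ and $i$ uniformly from $[k]$. ∎

**Theorem 3.6.** *Relaxed guarded regression can be solved in time*
$$B(r)^{O(k)}\,{\rm poly}(m,L)\,N,\qquad r=\lceil\delta^{-2}\log K\rceil,$$
*in either of the following ways.*

*(a) Deterministically, with $K=k((k+1)n+1)$. Here $\epsilon_1=\epsilon_2$ and $\gamma=\infty$ are allowed.*

*(b) By a randomized algorithm, with $K=2\lceil kR\rceil$. Its only possible error is an unjustified INFEASIBLE, which has probability at most $1/3$.*

*Proof.* The roots are the elements of $\mathcal P_r^k$. The *update for $(i,t)$* replaces $p_i$ by $U_{\delta/2}(p_i,-q_i(t)\xi_t)$. Put
$$H=\Big\lfloor\frac{8k\log B(r)}{r\delta^2}\Big\rfloor,\qquad\text{so that}\qquad K^H\le B(r)^{8k}.$$
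In (a), explore from every root, to depth $H$, the updates for all pairs in $[k]\times S$. There are at most $K$ such pairs at a node. In (b), run $2K^H$ independent walks of at most $H$ updates from every root, drawing the pairs by Lemma 3.5(b). We count a draw from a rational distribution as one operation. Both versions return a model at the first node without a certificate, and return INFEASIBLE if they meet no such node.

Suppose a target exists. Normalize its guards to $\mathcal L_1$ norm one and represent them by $p_i^*\in\Delta$. Some root has potential $\sum_i{\rm KL}(p_i^*,p_i)\le(2k/r)\log B(r)$.

If $(i,t)$ is wrong, then $w=-q_i(t)\xi_t$ satisfies $\langle p_i^*,w\rangle\ge\delta$ by the margin, and $\langle p_i,w\rangle\le0$ by (5). By Lemma 3.1, the update lowers the potential by at least $\delta^2/4$. Hence a path from this root that updates only wrong pairs has length at most $H$. By Lemma 3.5(a), such a path can be extended whenever its last node has a certificate. It thus leads to a node without a certificate within $H$ updates.

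Version (a) explores such a path. In version (b), each walk from this root follows such a path with probability at least $K^{-H}$. All of them fail with probability at most $e^{-2}<1/3$.

Both versions visit $B(r)^{O(k)}$ nodes, and each node costs $m\cdot{\rm poly}(k,n,H,L)N$. The factors polynomial in $k,n,H$ are absorbed in $B(r)^{O(k)}$. ∎

For fixed $k$ and $\delta$, and $n,R\ge2$, the better version takes time $n^{O(\log\min\{n,R\})}{\rm poly}(m,L)N$. This is polynomial when $R$ is fixed. By Theorem 2.4, the logarithm cannot be replaced by a function of smaller order.

## 4 CONCLUSION

The two relaxed problems of [3] behave differently in high dimension. Flagged regression has optimal exponent $km\log\binom{n+s}{n}$ throughout the range of Theorem 2.3. Guarded regression is polynomial in both dimensions once the number of guards, the margin and the relative accuracy are fixed. It remains to treat the flagged parameters outside that range, to find the optimal dependence on $k$ and $\delta$ for guards, and to derandomize Theorem 3.6(b).

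## A PROOF OF THEOREM 2.3

The theorem follows from a reduction that works for prescribed parameters.

**Proposition A.1.** *There are an absolute integer constant $C$ and a randomized algorithm with the following properties. Its input is a tuple of integers with $k\ge3$, $m,n\ge Ck$ and $R\ge C$, and a 3-CNF formula $\varphi$ with at most $E/C$ clauses. In time polynomial in $mB(s)^k$, it produces an instance of relaxed flagged regression with these parameters such that:*

1. *If $\varphi$ is satisfiable, then with probability at least $3/4$ a model with all $\|A_i\|\le\gamma/2$ $\epsilon_1$-fits the data.*
2. *If $\varphi$ is unsatisfiable, then no admissible model $\epsilon_2$-fits the data.*

*Proof of Theorem 2.3.* Suppose the excluded algorithm exists, with $\kappa=\kappa_0/(4C)$. Given a formula with $v$ clauses, choose a member of $\mathcal F$ with $Cv\le E\le2Cv$ and apply Proposition A.1. Decide satisfiability according to whether the algorithm returns a model, taking the majority of a constant number of runs.

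We have $m\le E$ and $n\le B(s)^k=e^{E/m}$. The total time is therefore at most
$$e^{\kappa_0v/2}\,\big(Ee^{E/m}\big)^{O(d)}.$$
Since $m\ge C_d$, this is $O(e^{\kappa_0v})$ for large enough $C_d$, a contradiction. ∎

We now prove Proposition A.1. The matrices will store $\Omega(E)$ symbols, and the data will test those symbols in pairs. Set
$$\epsilon_1=0,\qquad\epsilon_2=k,\qquad\gamma=kR,\qquad\tau=k\gamma.$$
Then $s=\gamma^2$.

### A.1 Storing Values in a Row

**Lemma A.2.** *Let $h,P\ge1$ be integers and $M=1024h$. One can sample, in time polynomial in $h2^P$, vectors $\zeta_1,\dots,\zeta_{hP}\in\{-1,1\}^{M2^P}$ with the following property with probability at least $3/4$. For every $w\in\mathbb R^{hP}$, some $b$ satisfies $\langle b,\zeta_t\rangle=w_t$ for all $t$ and $\|b\|_1\le4\sqrt h\,\|w\|$.*

*Proof.* Let $\xi,\xi_1,\dots,\xi_M$ be independent and uniform in $\{-1,1\}^h$. Khintchine's inequality gives $\mathbb E|\langle\lambda,\xi\rangle|\ge\|\lambda\|_2/2$. The symmetrization and contraction inequalities [14, Chs. 4 and 6], with independent uniform signs $\sigma_i$, give
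$$\mathbb E\sup_{\|\lambda\|_2\le1}\Big(\mathbb E|\langle\lambda,\xi\rangle|-\frac1M\sum_i|\langle\lambda,\xi_i\rangle|\Big)\le2\,\mathbb E\Big\|\frac1M\sum_i\sigma_i\xi_i\Big\|_2\le2\sqrt{\frac hM}=\frac1{16}.$$
The supremum is nonnegative. By Markov's inequality, with probability at least $3/4$,
$$\frac1M\sum_i|\langle\lambda,\xi_i\rangle|\ge\frac14\|\lambda\|_2\quad\text{for all }\lambda\in\mathbb R^h.$$

Let $Z$ have the columns $(\sigma_1\xi_i,\dots,\sigma_P\xi_i)\in\mathbb R^{hP}$, for all $i\in[M]$ and $\sigma\in\{-1,1\}^P$. Let the $\zeta_t$ be its rows. For $\lambda=(\lambda^1,\dots,\lambda^P)\in\mathbb R^{hP}$,
$$\|Z^\top\lambda\|=\max_i\sum_{l=1}^P|\langle\lambda^l,\xi_i\rangle|\ge\frac14\sum_l\|\lambda^l\|_2\ge\frac{\|\lambda\|_1}{4\sqrt h}.$$
Comparing support functions, the image under $Z$ of the $\mathcal L_1$ ball of radius $4\sqrt h$ contains $[-1,1]^{hP}$. ∎

Let $n'=n-2k-1$, $\mu=\min\{n,s\}$ and $\nu=\max\{n,s\}$. Fix a large absolute constant $C'$, and take $C$ large compared with $C'$. In particular $n'\ge n/2$ and $R\ge40$. Define
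$$h=\lfloor\mu/C'\rfloor\ge1,\qquad\Lambda=\Big\lfloor\frac{\gamma}{128\sqrt h}\Big\rfloor.$$
Let $P$ be the largest even integer with $1024h2^P\le n'$, and put $T=hP/2$. Both $n/h$ and $s/h$ are at least $C'$. Hence
$$P\ge2,\qquad P=\Omega(\log(n/h)),\qquad\Lambda\ge3\cdot441,\qquad\log(\Lambda/441)=\Omega(\log(s/h)).$$

Let $z_1,\dots,z_{2T}\in\mathbb R^{n'}$ be the vectors $\zeta_t/8$, padded with zeros. On the event of Lemma A.2,
$$\text{every }w\in[-\Lambda,\Lambda]^{2T}\text{ equals }(\langle b,z_t\rangle)_t\text{ for some }b\text{ with }\|b\|_1\le\gamma/4. \tag{6}$$

### A.2 Encoding the Formula

Let $\ell=\lfloor(k-1)/2\rfloor$, so that $\ell\ge k/4$. An $\mathcal L_1$ ball of radius $20k\le80\ell$ in $\mathbb Z^\ell$ has at most $2^\ell\binom{81\ell}{\ell}\le441^\ell$ points. A greedy choice therefore gives a code $W\subseteq[\Lambda]^\ell$ with pairwise $\mathcal L_1$ distances at least $20k$ and $|W|\ge(\Lambda/441)^\ell$. Put
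$$g=\lfloor\log_3|W|\rfloor=\Omega(k\log(s/h)).$$
Let $W_1,W_2\subset\mathbb Z^k$ be copies of $W$ on the coordinates $1,\dots,\ell$ and $\ell+1,\dots,2\ell$, respectively, with zeros elsewhere. Both vanish on coordinate $k$.

Reserve the output rows $1,\dots,k$. Split the other rows into classes $J_1,J_2$ of at least $m/3$ rows each. The *cells* of class 1 are the pairs $(j,t)$ with $j\in J_1$ and $t\le T$. Those of class 2 are the pairs with $j\in J_2$ and $T<t\le2T$. A *labeling* gives each cell of class $a$ a word of $W_a$.

A cell can store $g$ ternary symbols. The number of symbols available in each class is at least
$$mTg/3=\Omega\big(kmh\log(n/h)\log(s/h)\big)=\Omega\big(km\mu\log(2e\nu/\mu)\big)=\Omega(E).$$
The middle step uses $\mu/(2C')\le h\le\mu/(2e)$. The last uses $B(s)\le(2e\nu/\mu)^\mu$. For large $C$, this number exceeds both the number of variables and the number of clauses of $\varphi$.

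Distribute the variables among the cells of class 1, and the clauses among the cells of class 2, at most $g$ per cell. Using fixed surjections, read a word in a cell of class 1 as an assignment to its variables. Read a word in a cell of class 2 as a choice of one literal from each of its clauses. A *conflict* is a pair of labeled cells $(j,t,w)$ of class 1 and $(j',t',w')$ of class 2 such that $w$ falsifies a literal chosen by $w'$. Then $\varphi$ is satisfiable if and only if some labeling contains no conflict.

### A.3 The Data Set

Let $\Gamma=\mathbb Z^k\cap[-\gamma/4,\gamma/4]^k$. All inputs have the form
$$X(c_1,c_2,z)=(1,\ 4c_1/\gamma,\ 4c_2/\gamma,\ z),\qquad c_1,c_2\in\Gamma,\quad\|z\|\le1/4,$$
and so have norm one.

A *test* consists of an input and at most one *demand* per row. A demand has the form $F_j\ge\theta$ or $F_j\le\theta$, with $|\theta|\le\tau$. We turn a test into a data point by setting $y_j=\theta+\tau$ in the first case, $y_j=\theta-\tau$ in the second, and $y_j=0$ in rows without a demand. Two facts follow directly from (1).

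- **(E1)** If some flags meet all demands and give $\|F\|\le\tau$, then the point is fitted with $\epsilon=0$.
- **(E2)** If the point is fitted with $\epsilon=\epsilon_2$, then the flags used meet every demand up to an additive error $\epsilon_2$.

The *mirror* of a test has the same input, with each demand $F_j\ge\theta$ replaced by $F_j\le-\theta$. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$. The data set contains three kinds of tests.

**Calibration.** For all $c_1,c_2\in\Gamma$ and $\sigma\in\{-1,1\}^k$, include two tests with input $X(c_1,c_2,0)$. Both demand $\sigma_iF_i\ge\gamma/2$ for all $i\in[k]$. The first also demands $F_j\ge-\langle\sigma,c_a\rangle$ for all $a\in\{1,2\}$ and $j\in J_a$. The second instead demands $F_j\le-\langle\sigma,c_a\rangle$ for these rows.

**Storage.** For $j\in J_a$ and $t\in[2T]$, let $S_{jt}=W_a$ if $(j,t)$ is a cell, and $S_{jt}=\{0\}$ otherwise. For every $c\in\Gamma$ at $\mathcal L_1$ distance at least $3k$ from $S_{jt}$, include the test with input $X(c,c,z_t)$ and demand $F_j\ge3k$. Include its mirror too.

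**Conflict.** For every conflict $(j,t,w),(j',t',w')$, include the test with input
$$X(w-10ke_k,\ w'+10ke_k,\ z_t+z_{t'})$$
and demands $F_j\ge10k$ and $F_{j'}\ge10k$. Include its mirror too. The first two arguments lie in $\Gamma$ because $\Lambda\le\gamma/4$ and $10k\le\gamma/4$.

We have $|W|\le|\Gamma|\le\gamma^k\le B(s)^k$ and $T\le n\le B(s)$. So the number of tests, and the time to construct them, are polynomial in $mB(s)^k$.

For any model, let $\alpha_j(z)$ be the $j$th entry of $A_0(0,0,0,z)$. Let $u_j(z)\in\mathbb R^k$ list the $j$th entries of $A_1(0,0,0,z),\dots,A_k(0,0,0,z)$. Both are linear in $z$.

### A.4 Satisfiable Formulas

Assume (6), and fix a labeling without conflicts. Set $A_0=0$. For $i\in[k]$, let row $i$ of $A_i$ be $(\gamma/2,0,0,0)$, and let its other reserved rows be zero. Let row $j$ of $A_i$ be
$$(0,-\tfrac\gamma4e_i,0,b_{ij})\ \text{ for }j\in J_1,\qquad(0,0,-\tfrac\gamma4e_i,b_{ij})\ \text{ for }j\in J_2.$$
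By (6), we can choose $\|b_{ij}\|_1\le\gamma/4$ so that $u_j(z_t)$ is the label of $(j,t)$ when this pair is a cell, and is zero otherwise.

All matrices have norm at most $\gamma/2$, so $\|F\|\le\tau$ on every input. At $X(c_1,c_2,z)$,
$$F_i=\gamma q_i/2\quad(i\in[k]),\qquad F_j=\langle q,u_j(z)-c_a\rangle\quad(j\in J_a).$$
The calibration tests are met by $q=\sigma$. A storage test is met by $q={\rm sign}(u_j(z_t)-c)$.

Consider a conflict test, and let $\tilde w,\tilde w'$ be the actual labels of its two cells. Neither $(j,t')$ nor $(j',t)$ is a cell, so
$$F_j=\langle q,\tilde w-w\rangle+10kq_k,\qquad F_{j'}=\langle q,\tilde w'-w'\rangle-10kq_k.$$
The two differences have disjoint supports that avoid coordinate $k$. We can thus choose $q$ so that both inner products equal the $\mathcal L_1$ norms of the differences. The labeling has no conflict, so at least one of these norms is $20k$ or more. Take $q_k=-1$ if the first one is, and $q_k=1$ otherwise. Both demands are then met.

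Since $A_0=0$, each mirror is met by negating the flags. By (E1), part 1 of Proposition A.1 follows.

### A.5 Recovering an Assignment

Let an admissible model $\epsilon_2$-fit the data. We construct a labeling without conflicts. This argument does not use (6).

*Step 1: the flags are calibrated.* Fix $c_1,c_2$, and let $\pi(q)$ be the vector of signs of the first $k$ outputs at $X(c_1,c_2,0)$ with flags $q$. By (E2), every $\sigma$ has some $q$ with $\sigma_iF_i\ge\gamma/2-k>0$ for all $i\in[k]$. So $\pi$ maps the cube onto itself and is a bijection. Both calibration tests for $\sigma$ must therefore use the flags $\pi^{-1}(\sigma)$. Consequently, for every $q$,
$$|F_i|\ge\gamma/2-k\quad(i\in[k]),\qquad|F_j+\langle\pi(q),c_a\rangle|\le k\quad(j\in J_a). \tag{7}$$

Changing one coordinate of $(c_1,c_2)$ by one changes the input by $4/\gamma$ in norm. It thus changes each output by at most $4(k+1)<\gamma-2k$. By (7), none of the first $k$ outputs changes sign. As the grid $\Gamma^2$ is connected, $\pi$ does not depend on $(c_1,c_2)$.

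Now take $c_1=3ke_i$, $c_2=0$ and $j\in J_1$. By (7), the function $q\mapsto\pi(q)_i$ is within $1/3$ of the affine function $q\mapsto-F_j/(3k)$. Its alternating sum over any two-dimensional face of the cube is an even integer of absolute value at most $4/3$, and hence is zero. So $\pi(q)_i$ is affine in $q$. An affine function on the cube with only two values depends on at most one coordinate. Since $\pi$ is a bijection, it is a signed permutation.

After permuting $A_1,\dots,A_k$ and changing their signs, we may assume $\pi(q)=q$. By linearity in the input, (7) gives
$$\big|F_j(X(c_1,c_2,z),q)-\alpha_j(z)-\langle q,u_j(z)-c_a\rangle\big|\le k\qquad(j\in J_a). \tag{8}$$

*Step 2: each $u_j(z_t)$ is close to $S_{jt}$.* Admissibility gives $\|u_j(z_t)\|\le\gamma/8$. Rounding toward zero yields $c\in\Gamma$ with $\|u_j(z_t)-c\|_1<k$. By (8), every $q$ satisfies $|F_j-\alpha_j(z_t)|<2k$ at the input $X(c,c,z_t)$.

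Suppose $c$ were at distance at least $3k$ from $S_{jt}$. By (E2), its storage test would give $F_j\ge2k$ for some $q$, and so $\alpha_j(z_t)>0$. Its mirror would give $\alpha_j(z_t)<0$. This is impossible. Hence $u_j(z_t)$ is at $\mathcal L_1$ distance less than $4k$ from $S_{jt}$. Label every cell with a word within this distance.

*Step 3: there is no conflict.* Suppose the labeling contains the conflict $(j,t,w),(j',t',w')$, and put $z=z_t+z_{t'}$. Step 2, applied to both summands, gives
$$\|u_j(z)-w\|_1<8k,\qquad\|u_{j'}(z)-w'\|_1<8k.$$
Add (8) for the rows $j$ and $j'$ at the input of the conflict test. The terms $\pm10kq_k$ cancel, so for every $q$,
$$\big|F_j+F_{j'}-\alpha_j(z)-\alpha_{j'}(z)\big|<18k.$$
By (E2), the test gives $F_j+F_{j'}\ge18k$ for some $q$. Hence $\alpha_j(z)+\alpha_{j'}(z)>0$. Its mirror gives the opposite strict inequality, a contradiction.

So $\varphi$ is satisfiable, which proves part 2 of Proposition A.1. ∎

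## B PROOF OF THEOREM 2.4

Let $\varphi$ be a 3-CNF formula with $v$ clauses, and put $g=\lceil\sqrt v\rceil$. Divide the clauses into $g$ groups of at most $g$ clauses.

An *item* is a pair $(i,\omega)\in[g]\times\mathbb F_2^{2g}$. Through a fixed surjection, it chooses one literal from each clause of group $i$. Two items, possibly equal, *clash* if they choose complementary literals. Add one special item $\top$.

Each item has an input vector with three parts.

- The first coordinate $x_1$ equals 1.
- There is a coordinate for each $(h,\beta)\in\mathbb F_2^{2g}\times\mathbb F_2^g$. It equals $(-1)^{h\cdot\omega+\beta_i}$ for the item $(i,\omega)$, and 1 for $\top$.
- There is a coordinate $x_\iota$ for each item $\iota$. It equals 1 for that item and 0 for the others.

Form the following *lists*: the $4^g$ items of each group, and $(\iota,\iota',\top)$ for each clashing pair. For each list $Q$, add an input $\bar x_Q$, the average of its members' inputs counted with multiplicity. Add also an output row that demands $F\ge1$ at the members of $Q$ and $F\le0$ at $\bar x_Q$.

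Encode the demands as in Sec. A.3, with $\gamma=\tau=4^g$, $\epsilon_1=0$ and $\epsilon_2=1/3$. All inputs have norm one, so (E1) and (E2) apply.

*A fitting model gives an assignment.* Suppose a model with one guard $\epsilon_2$-fits the data. If all members of a list $Q$ had the same flag, then $\bar x_Q$ would have it too, since each side of the guard is convex. Row $Q$ would then output at least $2/3$ at $\bar x_Q$ by linearity, and at most $1/3$ by its demand. So every list contains both flags.

In each group, select an item with the same flag as $\top$. No two selected items clash, and none clashes with itself. Their literals therefore extend to a satisfying assignment.

*An assignment gives a fitting model.* Given a satisfying assignment, select items $(i,\omega_i)$ that choose only true literals. Let $f(x)$ be the average, over all $h$, of the coordinate of $x$ indexed by $(h,(h\cdot\omega_i)_{i\in[g]})$. By orthogonality of characters, $f$ equals 1 on $\top$ and on the selected items, and 0 on all other items. Thus $f(\bar x_Q)\in\{4^{-g},1/3,2/3\}$ for every list.

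The guard $f(x)-x_1/2$ has $\mathcal L_1$ norm $3/2$ and absolute value at least $1/6$ on all inputs. Its margin is therefore $1/9$. Every list $Q$ contains an item $\iota$ whose flag is opposite to that of $\bar x_Q$. In row $Q$, let the mode containing $\bar x_Q$ output $x_1-|Q|x_\iota$, and let the other mode output $x_1$.

Every item then has output 1, while $\bar x_Q$ has output at most 0. All outputs lie in $[-\tau,\tau]$. The matrices $A_0$ and $A_1$ are the half-sum and half-difference of the two modes, so their rows have norm at most $1+4^g/2\le\gamma$. By (E1), this model $\epsilon_1$-fits the data.

Finally, $m,n,N$ and $R$ are all $2^{\Theta(g)}$, and the construction takes time $2^{O(g)}$. An algorithm with running time $(mnN)^{o(\log\min\{n,R\})}$ would decide $\varphi$ in time $2^{o(g^2)}=2^{o(v)}$, contradicting randomized ETH. ∎
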